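# Randomized Steiner Trees on Outerplanar Graphs: Optimal Distortion and Nearly Optimal Competitiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much randomization can improve online Steiner trees on edge-weighted outerplanar graphs. Matsubayashi gave a 5.828-competitive deterministic algorithm and a deterministic lower bound of 4. The known randomized approach embeds the graph into a random tree with distortion 8. We prove that the optimal distortion for outerplanar graphs is exactly $2e\approx 5.437$. Random spanning trees attain it, and dominating trees cannot improve it even with additional vertices. We then give a randomized online algorithm that is $2/\ln 2\approx 2.885$-competitive against oblivious adversaries, even for Steiner forests. We also prove that no randomized online Steiner tree algorithm has a ratio below $e\approx 2.718$ on outerplanar graphs. Thus randomization strictly helps on these graphs, and the optimal randomized ratio is determined within a factor of 1.062.

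## 1 Introduction

In the online Steiner tree problem, a connected graph $G$ with non-negative edge-weights $w$ is known in advance, and vertices $r_1,r_2,\dots$ are requested in turn. After each request, an algorithm must irrevocably buy edges so that all the requested vertices are connected. In the online Steiner *forest* problem, each request is a pair of vertices to be connected to each other. A randomized algorithm is *$\rho$-competitive against oblivious adversaries* if its expected cost on every fixed request sequence is at most $\rho$ times the optimum.

A standard source of randomized algorithms is tree embedding. A weighted tree $T$ containing the vertices of $G$, and possibly others, is *dominating* if $d_T(u,v)\ge d_G(u,v)$ for all vertices $u,v$ of $G$. A random dominating tree has *distortion* at most $D$ if $\mathbb E\,d_T(u,v)\le D\,d_G(u,v)$ for all $u,v$. Such a tree yields a $D$-competitive algorithm.

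On $n$-vertex graphs, the optimal competitive ratio is $\Theta(\log n)$ for Steiner trees [8] and forests [3], and the lower bound already holds on series-parallel graphs. For outerplanar graphs, Gupta, Newman, Rabinovich, and Sinclair [7] obtained distortion 8. Their result was extended to $k$-outerplanar graphs with distortion exponential in $k$ [5], and recently polynomial in $k$ [4]. The work closest to ours is that of Matsubayashi [9]. He showed that deliberate detours give a deterministic ratio of $3+2\sqrt2\approx5.828$ on outerplanar graphs, and that no deterministic ratio is below 4. To our knowledge, 8 is the best published distortion for this class, and 5.828 is the best published ratio with or without randomization.

In this paper, we construct random spanning trees of outerplanar graphs with distortion $2e$ (Sect. 3). We next give a $2/\ln2$-competitive randomized algorithm for Steiner trees and forests on these graphs (Sect. 4). Finally, we derive from one inequality that distortion $2e$ is optimal and that no randomized ratio is below $e$ (Sect. 5). Table 1 lists the bounds.

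**Table 1.** Bounds for weighted outerplanar graphs

| Quantity | Lower bound | Upper bound | Source |
|---|---|---|---|
| Deterministic ratio | 4 | 5.828 | [9] |
| Distortion | | 8 | [7] |
| Distortion | $2e$ | $2e$ | This paper |
| Randomized ratio (oblivious) | $e$ | $2/\ln 2$ | This paper |

We do not close the gap between $e$ and $2/\ln2$. Our upper bounds concern oblivious adversaries only. They therefore do not apply to the file allocation reduction of [2] as used in [9], which concerns adaptive online adversaries.

## 2 Preliminaries

The letter $e$ always denotes the base of the natural logarithm. The tree problem is the forest problem with pairs $(r_1,r_i)$. Requiring the solution to be a tree makes no difference, since each request can be attached to the current tree by a path of bought edges.

For the upper bounds, we contract edges of weight 0, remove loops and all but one lightest edge of each parallel class, and delete every edge longer than the distance between its ends. These steps preserve outerplanarity, distances, and optimal costs. A pair of vertices induces a pair in each block between them, and distances and optimal costs add over blocks. Bridges are trivial. We thus assume that $G$ is biconnected, that weights are positive, and that each edge is a shortest path.

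Edges on the outer cycle are *outer*, and the others are *inner*. As in [9], we root the tree of bounded faces at any face and arrange the edges in a rooted tree $F$:

- The root is a dummy node $o$, whose children are the edges of the root face.
- The children of an inner edge $f$ are the other edges of the face below $f$.
- The outer edges are the leaves.

Let $W(f)$ be the total weight of the children of $f$, with $W(f)=\infty$ for a leaf. The children of an inner edge form a path between its ends, so $w(f)\le W(f)$.

If each non-leaf node is identified with the face below it, then $F$ is the planar dual of $G$ with the unbounded face split into leaves. An edge $f$ of $G$ is dual to the link of $F$ between $f$ and its parent, which we call the *link of $f$*.

**Lemma 1.** *Let vertices $u,v$ divide the outer cycle into two arcs. An edge set $S$ connects $u$ and $v$ if and only if every path of $F$ between leaves in different arcs contains the link of an edge of $S$.*

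*Proof.* Each such path is a dual cycle separating $u$ from $v$, so it corresponds to a $u$–$v$ cut. Conversely, a minimal $u$–$v$ cut is a dual cycle and contains an edge of each arc. This cycle visits the unbounded face exactly once, so it is such a path. □

## 3 Random Spanning Trees with Distortion $2e$

### 3.1 Overview

The construction of [7] first deletes inner edges that have short detours, and then deletes a random edge from each remaining face. We follow this plan, but select the surviving edges by randomly shifted geometric thresholds, as in randomized online bidding [6]. To make the thresholds consistent across faces, we divide an allowance among children in proportion to their weights, as the detour procedure of [9] does.

### 3.2 Definition

Let $a(o)=W(o)$, and let $a(c)=a(f)w(c)/W(f)$ for each child $c$ of $f$. Define
$$I(o)=(-\infty,0),\qquad I(f)=\Big[\ln\frac{w(f)}{a(f)},\ \ln\frac{W(f)}{a(f)}\Big)\quad(f\neq o).$$
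The interval of a child begins where that of its parent ends. Hence the intervals along any root-to-leaf path partition $\mathbb R$.

**ShiftTree**

1. Choose $U$ uniformly from $[0,1)$. Call $f$ *kept* if $I(f)$ meets $U+\mathbb Z$.
2. Independently, let each non-leaf node $f$ pick a child $c$ with probability $a(c)/a(f)$. Let $\xi(f)$ be the leaf reached from $f$ by following the picks, with $\xi(f)=f$ for a leaf.
3. For a kept edge $f$, let $f^+$ be its nearest kept proper ancestor. Return the set $T$ of kept edges $f$ with $\xi(f)\ne\xi(f^+)$.

The root and all outer edges are always kept.

### 3.3 Correctness

**Lemma 2.** *$T$ is a spanning tree of $G$. If $f$ lies on the path of $T$ between $u$ and $v$, then $\xi(f)$ and $\xi(f^+)$ lie in different arcs between $u$ and $v$.*

*Proof.* The kept edges form a spanning plane graph $G'$, whose bounded faces correspond to the kept non-leaf nodes. For each such node $g$, exactly one kept $f$ with $f^+=g$ has $\xi(f)=\xi(g)$, namely the first kept node reached by the picks from $g$.

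The kept edges outside $T$ thus give every bounded face one pointer, either to a deeper face or to the unbounded face. They form a spanning tree of the dual of $G'$, so $T$ is a spanning tree of $G'$.

The fundamental cut of $f\in T$ in $G'$ consists of $f$ and the pointer paths from its two sides. Its only outer edges are $\xi(f)$ and $\xi(f^+)$. If this cut separates $u$ from $v$, then it meets both arcs. □

### 3.4 Distortion

**Theorem 1.** *Every connected edge-weighted outerplanar graph has a random spanning tree with distortion at most $2e$.*

*Proof.* It suffices to consider the ends $u,v$ of an edge $g$. The leaves in the subtree of $g$ form one arc $\Lambda$ between $u$ and $v$. Call two leaves *split* if exactly one is in $\Lambda$.

For real $h$, let $L_h=\{f: h\in I(f)\}$. This set contains exactly one node of each root-to-leaf path, and every edge $f\in L_h$ satisfies $w(f)\le a(f)e^h$. If $f$ is a kept edge and $h$ is the least point of $I(f)\cap(U+\mathbb Z)$, then $f^+$ is the ancestor of $f$ in $L_{h-1}$. Lemma 2 therefore gives $d_T(u,v)\le\sum_{h\in U+\mathbb Z}D_h$, where
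$$D_h=e^h\sum_{p\in L_{h-1}}\ \sum_{f\in L_h\text{ in the subtree of }p}a(f)\,\mathbf 1[\xi(f),\xi(p)\text{ are split}].$$
Since the picks are independent of $U$, we have $\mathbb E\,d_T(u,v)\le\int_{\mathbb R}\mathbb E D_h\,dh$.

Fix $p$ and $f$ in the sum. If the picks from $p$ pass through $f$, then $\xi(p)=\xi(f)$. Now let $x$ be a leaf in the subtree of $f$, and let $y$ be a leaf in the subtree of $p$ but not of $f$. The events $\xi(f)=x$ and $\xi(p)=y$ are independent, with probabilities $a(x)/a(f)$ and $a(y)/a(p)$. The expectation of the inner sum is therefore at most
$$\frac1{a(p)}\sum_{(x,y)}a(x)a(y),$$
where $(x,y)$ ranges over ordered split pairs of leaves in the subtree of $p$.

This quantity vanishes unless $p$ is a proper ancestor of $g$. In that case it is at most $2\sum_{x\in\Lambda}a(x)=2a(g)$. There is at most one such $p\in L_{h-1}$, and there is none unless $h-1<\ln(w(g)/a(g))$. Consequently,
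$$\mathbb E\,d_T(u,v)\le\int_{-\infty}^{1+\ln(w(g)/a(g))}2a(g)e^h\,dh=2e\,w(g).\qquad\square$$

## 4 Algorithm Subsidy and Its Competitiveness

### 4.1 Overview

Two outer edges belong to the same *class* if no pair requested so far puts them in different arcs. Classes only split over time. By Lemma 1, the task is to separate different classes in $F$.

Our algorithm *closes* an edge when it has connected the ends of that edge with probability 1. It does so by buying the edge with some probability and otherwise taking a detour through its children. When two siblings lead to different classes, both receive the same *subsidy*, in the manner of the local-ratio rule for vertex cover [1]. An edge is closed once its subsidy pays for closing it. Subsidies that have not yet been spent make detours cheaper, and so reduce the probability of buying their ancestors.

### 4.2 Definition

The algorithm draws one uniform random number $\theta\in[0,1)$. Everything else is deterministic. Each edge $f$ has the following data:

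- a status, open or closed, which is initially open;
- a subsidy $\sigma_f$, which is initially 0;
- disjoint sets $B_f,H_f\subseteq[0,1)$, which are initially empty and are always finite unions of intervals.

The edge $f$ is bought as soon as $\theta\in B_f$. The set $H_f$ consists of the outcomes handed down to its children. Write $Z_f=B_f\cup H_f$, and let $x_f,y_f,z_f$ be the measures of $B_f,H_f,Z_f$, respectively. We put $H_o=\emptyset$.

The following *values* are defined from the leaves upward, with $V_f=\infty$ for a leaf:
$$V_f=\sum_{c\text{ child of }f}v_c,\qquad u_f=\min\{w(f),\,2^{-x_f}V_f\},\qquad v_f=\max\{0,\,u_f-\sigma_f\}.$$

The next procedure takes an open edge $f$ and a set $J$ disjoint from $Z_f$.

**Cover$(f,J)$**

1. Let $\delta=\min\{|J|,\ \max\{0,\log_2(V_f/w(f))-x_f\}\}$, where $\log_2 0=-\infty$.
2. Add the leftmost part of $J$ of measure $\delta$ to $B_f$, and add the remainder $J'$ to $H_f$.
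3. Call Cover$(c,J')$ for each open child $c$ of $f$.

An edge $f$ *reaches* a leaf if there is a downward path in $F$ from $f$ to that leaf all of whose nodes, including $f$, are open. If $f$ reaches at least one leaf and all the leaves it reaches belong to one class, then this class is the *color* of $f$.

**Subsidy.** After each request, update the classes and process the non-leaf nodes, children before parents. At node $f$, repeat the following until neither step applies.

1. If an open child $c$ has $v_c=0$, then call Cover$(c,[0,1)\setminus Z_c)$ and close $c$.
2. Otherwise, if two open children $c,c'$ have different colors, then add $\min\{v_c,v_{c'}\}$ to both $\sigma_c$ and $\sigma_{c'}$.

Each execution of Step 2 is followed by Step 1, which closes an edge, so the loop ends. Below, a *time* is a moment between consecutive events, where an event is a request or a complete execution of Step 1 or 2.

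### 4.3 Correctness

**Lemma 3.** *The following hold at all times.*

1. *Cover changes no value, and values never increase. Closed edges have $v_f=0$ and $Z_f=[0,1)$.*
2. *Every open child $c$ of $f$ has $Z_c=H_f$.*
3. *If $2^{x_f}w(f)<V_f$, then $y_f=0$. Otherwise, $x_f$ never increases again.*

*Proof.* The number $x_f$ grows only within the range $2^{x_f}w(f)\le V_f$, where $u_f=w(f)$. Thus Cover preserves values, while subsidies can only lower them. This proves the first claim. The second is immediate from Cover.

For the third, Cover hands down a set of positive measure only if $2^{x_f}w(f)\ge V_f$ holds afterward. This inequality persists because $V_f$ never increases, and it forces $\delta=0$ in later calls. □

**Lemma 4.** *After each request is processed, the bought edges connect every requested pair.*

*Proof.* We claim that once a node has been processed, its open children all have the same color. Consider an open child $c$ with $v_c>0$. Either $c$ is a leaf, or $V_c>0$ and $c$ has an open child. By induction, $c$ has a color in either case. The claim now follows from the stopping condition. Processing an ancestor does not affect it.

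Hence every path of $F$ between leaves of different classes contains the link of a closed edge. Otherwise, its top node would have open children of different colors. By Lemma 1, the closed edges connect every requested pair.

Finally, if $\theta\in Z_f$, then bought edges connect the ends of $f$. This is clear when $\theta\in B_f$. When $\theta\in H_f$, Lemma 3 gives $\theta\in Z_c$ for every child $c$, and we use induction. In particular, the ends of every closed edge are connected. □

### 4.4 Competitiveness

**Accounts.** Define the *charge* and two *prices* of an edge $f$ by
$$C_f=w(f)(2^{x_f}-1),\qquad P_f=u_f(2-2^{z_f}),\qquad p_f=v_f(2-2^{z_f}).$$
Then $0\le p_f\le P_f\le w(f)$. Since $2^x-1\ge x\ln2$, the expected cost of the algorithm satisfies
$$\sum_f w(f)x_f\le\frac1{\ln 2}\sum_f C_f.\tag{1}$$

We also use three accounts $S_f,M_f,K_f$, all initially 0. When Cover raises $z_f$ from $z$ to $z'$, we add $u_f(2^{z'}-2^z)$ to $S_f$ and $v_f(2^{z'}-2^z)$ to $M_f$. When $\sigma_f$ grows by $\varepsilon$, we add $\varepsilon(2-2^{z_f})$ to $K_f$. Informally, $f$ spends $S_f$, receives $M_f$ from its parent, and receives $K_f$ in subsidies. Sums over $c$ below range over the children of $f$.

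**Lemma 5.** *For every edge $f$, the following hold at all times.*

1. $S_f=C_f+\sum_c M_c$.
2. $S_f\le K_f+M_f$.
3. *Neither $S_f+P_f$ nor $K_f+p_f$ ever increases.*

*Proof.* For the first claim, divide Cover$(f,J)$ into the growth of $x_f$ and the subsequent growth of $y_f$. During the former, $y_f=0$ and $u_f=w(f)$, so $S_f$ and $C_f$ grow equally. If $y_f$ then grows from $y$ to $y'>y$, we have $u_f=2^{-x_f}V_f$. Thus $S_f$ grows by $V_f(2^{y'}-2^y)$, which by Lemma 3 is the growth of $\sum_cM_c$. A call that closes a child $c$ has $v_c=0$ and leaves $M_c$ unchanged.

For the second claim, we maintain the stronger inequality
$$S_f+\sigma_f(2-2^{z_f})\le K_f+M_f.$$
A subsidy increases both sides equally. Cover preserves the inequality because $u_f-\sigma_f\le v_f$.

For the third claim, Cover preserves $S_f+P_f$, and a subsidy to $f$ preserves $K_f+p_f$. Every other change in these sums is a decrease of a price. □

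**Comparison to an Optimal Forest.** Fix the request sequence and an optimal solution $O$. A star denotes the value of a quantity at the final time.

Delete the links of $O$ from $F$. By Lemma 1, each component contains outer edges of at most one final class. Label all its nodes with that class, or with one arbitrary final class if it contains no outer edge. Every leaf is labeled with its own final class, and every edge outside $O$ has the label of its parent.

An edge *rejects* a final class $A$ at time $t$ if it reaches no leaf of the class that contains $A$ at time $t$. Rejection persists, because classes only split and closed edges stay closed. Define
$$X_f=\sum_{g\text{ in the subtree of }f}\big(C_g^*-2w(g)\mathbf 1[g\in O]\big).$$

**Lemma 6.** *Every edge $f$ satisfies the following.*

*(a)* $X_f\le S_f^*-2w(f)\mathbf 1[f\in O]$.

*(b) If $f$ rejects the label of its parent at time $t$, then $X_f\le S_f(t)-P_f(t)$.*

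*Moreover, $\sum_g C_g^*\le 2w(O)$.*

*Proof.* We use induction from the leaves. First let $f$ be a non-leaf node, possibly $o$, with label $A$, and suppose that its children satisfy (a) and (b). We derive two inequalities.

For a child $c$, let $t_c$ be the first time at which $c$ rejects $A$, if there is one. Put $K'_c(t)=K_c(t)-K_c(t_c)$ for $t\ge t_c$, and $K'_c(t)=0$ otherwise. Each execution of Step 2 at $f$ adds the same amount to two accounts $K_c$, because open siblings have equal $z_c$. The two siblings have different colors, so at least one of them already rejects $A$. Hence
$$2\sum_cK'_c(t)\ge\sum_cK_c(t).\tag{2}$$

For $t\ge t_c$, statement (b) and Lemma 5 give
$$\begin{aligned}X_c&\le K_c(t_c)+M_c(t_c)-p_c(t_c)\\&\le K_c(t)+M_c(t)-p_c(t)-2K'_c(t).\end{aligned}\tag{3}$$
If $c$ never rejects $A$, then (a) and Lemma 5 give $X_c\le K_c^*+M_c^*$, and $K_c'=0$. Summing at the final time and using (2), we obtain
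$$\sum_cX_c\le\sum_cM_c^*.\tag{4}$$
If all children reject $A$ at time $t$, then (2) and (3) also give
$$\sum_cX_c\le\sum_cM_c(t)-\sum_cp_c(t).\tag{5}$$

Now let $f$ be any edge. Statement (a) follows from (4) and Lemma 5(1), the sums being empty for a leaf. For (b), there are three cases.

*Case 1: $f$ is closed at time $t$.* Then $S_f(t)=S_f^*$ and $P_f(t)=0$, so (a) suffices.

*Case 2: $f\in O$.* By (a) and Lemma 5(3),
$$X_f\le S_f(t)+P_f(t)-2w(f)\le S_f(t)-P_f(t).$$

*Case 3: $f$ is open at time $t$ and $f\notin O$.* Then $f$ rejects its own label. It is therefore not a leaf, and all its children reject that label. With unstarred quantities evaluated at time $t$, inequality (5) and Lemma 5(1) yield
$$X_f\le S_f+(C_f^*-C_f)-V_f(2-2^{y_f}).$$
It remains to prove that
$$(C_f^*-C_f)+P_f\le V_f(2-2^{y_f}).\tag{6}$$

Suppose that $2^{x_f}w(f)<V_f$. Then $y_f=0$. Since values never increase, Cover ensures that $2^{x_f^*}w(f)\le V_f$. Thus
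$$C_f^*-C_f\le V_f-2^{x_f}w(f),\qquad P_f=w(f)(2-2^{x_f})\le2^{x_f}w(f),$$
and (6) follows. Otherwise, $C_f^*=C_f$ and $P_f=V_f(2^{1-x_f}-2^{y_f})$, which again gives (6). This completes the induction.

Finally, apply (4) to $o$. Cover is called on a child $c$ of $o$ only when $v_c=0$, so $M_c^*=0$. Hence $\sum_gC_g^*-2w(O)\le0$. □

Lemmas 4 and 6, together with (1), prove the following theorem.

**Theorem 2.** *On edge-weighted outerplanar graphs, Subsidy is $2/\ln2$-competitive against oblivious adversaries for the online Steiner forest problem, and hence for the online Steiner tree problem.*

## 5 Lower Bounds for Arbitrary Trees and Algorithms

**Overview.** We use the binary outerplanar graphs on which [9] defeats the greedy algorithm. As in the deterministic lower bound of [9], the total weight of a level grows geometrically. A piece of a tree that remains useful for many levels is expensive, and this leads to the covering inequality behind the bound $e$ for online bidding [6].

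The difficulty is that a dominating tree may have additional vertices, so its pieces need not belong to any level of the graph. We handle this by extending the positions of the vertices on a line to the entire tree. The slope of the extension is small near the vertices, and it takes the place of a level.

**Definition of Graph.** Fix $0<\eta\le1$, and put
$$\gamma=1+\eta,\qquad \ell_j=2^{-j/\gamma},\qquad\lambda=2^{\eta/\gamma}.$$
Let $R_j$ be the set of multiples of $2^{-j}$ in $[0,1]$. The graph $G_k$ has vertex set $R_k$. For each $0\le j\le k$, it contains a path $Y_j$ that joins consecutive points of $R_j$ by edges of weight $\ell_j$. Drawing the edges as semicircles above the line shows that $G_k$ is outerplanar. We have
$$w(Y_j)=2^j\ell_j=\lambda^j,\qquad \ell_j^{\,\eta}=\lambda^{-j}.$$
Every edge $uv$ satisfies $|u-v|=w(uv)^\gamma$. Since $t\mapsto t^\gamma$ is superadditive,
$$|u-v|\le d_{G_k}(u,v)^\gamma\qquad(u,v\in R_k).\tag{7}$$

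**Adversary.** In phase $j=0,1,\dots,k$, the adversary requests the points of $R_j$ not yet requested, from left to right. The order is fixed, and only the stopping phase is unknown to the algorithm. The optimal cost after phase $j$ is at most $w(Y_j)=\lambda^j$.

**Analysis.** Let $T$ be any dominating tree for $G_k$. We regard its edges as segments, so that we can integrate over $T$ with respect to length. Let $T_j$ be the subtree spanned by $R_j$, and let $\tau_j$ be its length. Define
$$N_j=d_T(0,1)+\sum_{uv\in Y_j}d_T(u,v).$$

**Lemma 7.** *We have $N_j\ge2\tau_j$, with equality if $T$ is a spanning tree of $G_k$.*

*Proof.* The number $N_j$ is the length of a closed walk in $T_j$ through all of $R_j$. Such a walk uses every edge of $T_j$ at least twice.

If $T$ is a spanning tree of $G_k$, deleting one of its edges leaves two connected vertex sets. By planarity, both are arcs of the outer cycle. The walk visits $R_j$ in cyclic order, so it uses the edge at most twice. □

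For $p\in T$, let $r(p)=\min_{v\in R_k}d_T(p,v)$. The next lemma uses McShane's extension formula [10] with an exponent larger than 1.

**Lemma 8.** *There is a Lipschitz function $\varphi:T\to\mathbb R$ such that $\varphi(v)=v$ for $v\in R_k$ and, at almost every $p\in T$,*
$$|\varphi'(p)|\le\gamma^2\big(5r(p)/\eta\big)^\eta .$$

*Proof.* Let
$$\varphi(p)=\min_{v\in R_k}\{v+\gamma\,d_T(p,v)^\gamma\}.$$
This function is Lipschitz. By (7) and domination, $\varphi(v)=v$ on $R_k$.

Fix $p$. Let $v$ attain the minimum, put $d=d_T(p,v)$, and let $u\in R_k$ be at distance $r=r(p)\le d$ from $p$. Minimality and (7) give
$$\gamma d^\gamma\le\gamma r^\gamma+(u-v)\le\gamma r^\gamma+(d+r)^\gamma.$$
If $d>0$, put $t=r/d\le1$. Since $1<\gamma\le2$,
$$1+\eta\le\gamma t^\gamma+(1+t)^\gamma\le 2t+(1+3t).$$
Thus $d\le5r/\eta$, which also holds if $d=0$.

At almost every $p$, the derivative of $\varphi$ equals that of a function attaining the minimum. Its absolute value is $\gamma^2d^\eta$. □

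Put $\beta=\gamma^2(5/\eta^2)^\eta$, and note that $\beta\to1$ as $\eta\to0$.

**Lemma 9.** *Every dominating tree for $G_k$ satisfies*
$$\sum_{j=0}^k\big(1-\eta\lambda^{-j}N_j\big)\le\frac{\beta}{2e\ln\lambda}\Big((\lambda-1)\sum_{j=0}^k\lambda^{-j}N_j+\lambda^{-k}N_k\Big).$$

*Proof.* Let $Q_j=\{p\in T_j:r(p)\le\ell_j/\eta\}$. Call an edge $uv$ of $Y_j$ *short* if $d_T(u,v)\le\ell_j/\eta$. The path of $T$ between the ends of a short edge lies in $Q_j$. By continuity, its image under $\varphi$ contains the interval between $u$ and $v$.

At most $\eta N_j/\ell_j$ edges of $Y_j$ are not short, and each spans an interval of length $2^{-j}$. Hence
$$\int_{Q_j}|\varphi'|\ \ge\ |\varphi(Q_j)|\ \ge\ 1-\eta\lambda^{-j}N_j.\tag{8}$$

We sum (8) over $j$. Put $T_{-1}=\emptyset$ and $\tau_{-1}=0$. Suppose that a point $p\in T_i\setminus T_{i-1}$ belongs to $m\ge1$ of the sets $Q_j$. These sets are $Q_i,\dots,Q_{i+m-1}$, so $r(p)\le\ell_{i+m-1}/\eta$. By Lemma 8, for almost every such $p$, its total contribution is
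$$m|\varphi'(p)|\le\beta\lambda^{1-i}\,m\lambda^{-m}\le\frac{\beta\lambda^{1-i}}{e\ln\lambda}.$$
The last step uses $xe^{-x}\le1/e$. It follows that
$$\sum_{j=0}^k\big(1-\eta\lambda^{-j}N_j\big)\le\frac{\beta}{e\ln\lambda}\sum_{i=0}^k\lambda^{1-i}(\tau_i-\tau_{i-1}).$$
The last sum equals $(\lambda-1)\sum_{i=0}^k\lambda^{-i}\tau_i+\lambda^{-k}\tau_k$. Lemma 7 completes the proof. □

**Lemma 10.** *Let $D,b\ge0$. Suppose that for every $\eta$ and $k$, some random dominating tree for $G_k$ satisfies $\mathbb E N_j\le D\lambda^j+b$ for all $0\le j\le k$. Then $D\ge2e$.*

*Proof.* Fix $\eta$, take expectations in Lemma 9, and divide by $k+1$. Since $\sum_j\lambda^{-j}$ converges, letting $k\to\infty$ gives
$$1-\eta D\le\beta\cdot\frac{\lambda-1}{\ln\lambda}\cdot\frac{D}{2e}.$$
As $\eta\to0$, both $\beta$ and $(\lambda-1)/\ln\lambda$ tend to 1. □

**Theorem 3.** *If every connected edge-weighted outerplanar graph has a random dominating tree with distortion at most $D$, then $D\ge2e$. Thus Theorem 1 is optimal even among trees with additional vertices.*

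*Proof.* Distortion at most $D$ on $G_k$ implies $\mathbb E N_j\le D(\lambda^j+1)$. Apply Lemma 10. □

**Theorem 4.** *If a randomized online Steiner tree algorithm is $\rho$-competitive against oblivious adversaries on all edge-weighted outerplanar graphs, then $\rho\ge e$.*

*Proof.* As noted in Sect. 2, we may assume that the algorithm maintains a tree. Run it through all phases on $G_k$. Its final tree $T$ is a random spanning tree, and the tree it holds after phase $j$ contains $T_j$.

The adversary could have stopped after phase $j$, so $\mathbb E\,\tau_j\le\rho\lambda^j$. Lemma 7 gives $\mathbb E N_j\le2\rho\lambda^j$, and Lemma 10 gives $2\rho\ge2e$. □

## References

1. Bar-Yehuda, R., Even, S.: A local-ratio theorem for approximating the weighted vertex cover problem. Ann. Discret. Math. **25**, 27–45 (1985)
2. Bartal, Y., Fiat, A., Rabani, Y.: Competitive algorithms for distributed data management. J. Comput. Syst. Sci. **51**(3), 341–358 (1995)
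3. Berman, P., Coulston, C.: On-line algorithms for Steiner tree problems. In: Proc. 29th STOC, pp. 344–353 (1997)
4. Chang, H.-C., Conroy, J., Eliot, W., Le, H., Vinayak: Peeling half the onion: embedding $k$-outerplanar graphs into $\ell_1$ and trees with a polynomial distortion (in $k$). arXiv:2610.10888 (2026)
5. Chekuri, C., Gupta, A., Newman, I., Rabinovich, Y., Sinclair, A.: Embedding $k$-outerplanar graphs into $\ell_1$. SIAM J. Discret. Math. **20**(1), 119–136 (2006)
6. Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Incremental medians via online bidding. Algorithmica **50**(4), 455–478 (2008)
7. Gupta, A., Newman, I., Rabinovich, Y., Sinclair, A.: Cuts, trees and $\ell_1$-embeddings of graphs. Combinatorica **24**(2), 233–269 (2004)
8. Imase, M., Waxman, B.M.: Dynamic Steiner tree problem. SIAM J. Discret. Math. **4**(3), 369–384 (1991)
9. Matsubayashi, A.: Non-greedy online Steiner trees on outerplanar graphs. In: WAOA 2016. LNCS, vol. 10138, pp. 129–141 (2017). Journal version: Algorithmica **83** (2021)
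10. McShane, E.J.: Extension of range of functions. Bull. Amer. Math. Soc. **40**, 837–842 (1934)
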